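# Reaching a Local Optimum of Bregman Co-clustering in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman co-clustering approximates a data matrix by clustering its rows and columns together. Banerjee et al. (2007) proved that alternate minimization reaches a locally optimal co-clustering after finitely many steps, but the number of steps can be exponential. We give a descent algorithm that reaches an exact local optimum from any starting point after polynomially many steps. It applies to all six co-clustering bases and to any numbers of clusters. The bound depends only on the dimensions of the matrix and on a condition number determined by the weights and the curvature of the divergence. For squared Euclidean distance with the uniform measure, the algorithm is strongly polynomial for every basis. For block average co-clustering we replace the curvature assumption by a growth condition that I-divergence satisfies on all non-negative matrices. The main new ingredient is a step that changes both clusterings at once, which limits the number of alternations between rows and columns. Finally, we show that some conditioning assumption is needed: without one, finding a fixed point of information-theoretic co-clustering is PLS-hard.

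**Keywords:** co-clustering, Bregman divergences, local optimality, polynomial convergence, PLS

## 1. Introduction

Co-clustering summarizes an $m\times n$ matrix by $k$ row clusters, $l$ column clusters and a collection of averages. Banerjee et al. (2007) unified many such methods. In their framework a *co-clustering basis* specifies the averages to be kept. The *minimum Bregman information* (MBI) principle turns these averages into a reconstruction of the matrix, and a Bregman divergence measures its error.

Their main algorithmic guarantee (Theorem 6 of their paper) is that alternate minimization ends at a local optimum. At such a point, no change of the row clustering alone, of the column clustering alone, or of the Lagrange multipliers of the reconstruction alone lowers the error. The proof uses the finiteness of the search space and gives a bound of $k^ml^n$ iterations. No polynomial bound holds for that algorithm, since it includes kmeans, which can take exponentially many iterations (Vattani, 2011).

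In this paper we show that, after adding merge and split steps, a local optimum is reached in polynomially many steps.

### 1.1 Two-Sided Stalling: A Motivating Example

One might hope that an efficient method for one-sided clustering would suffice, applied to rows and columns in turn. The following example shows the obstacle.

Let $\mathbf Z=xx^T$ with $x=(1,-1,1,-1)^T$, and approximate $\mathbf Z$ by block averages under mean squared error. Cluster both rows and columns as $\{1,2\},\{3,4\}$. Every row averages to zero over each column cluster, so the error stays equal to 1 however the rows are reclustered. The same is true of the columns.

Now perturb the entries by at most $\varepsilon$. The co-clustering may cease to be locally optimal, yet even a globally optimal reclustering of one side gains at most $\varepsilon^2$. One-sided steps therefore cannot guarantee to remove any fixed fraction of the error.

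On the other hand, the two row clusters can be merged almost for free, and so can the two column clusters. The freed clusters can then isolate one entry, which gives a gain independent of $\varepsilon$. We show that a step of this kind is available whenever the alternation is slow.

### 1.2 Key Contributions

Let $N=\max(m,n)$.

- For **all six bases**, we reach an exact local optimum in $O(\kappa^8N^{10}\log^2(\kappa N))$ moves, where $\kappa$ is the condition number defined in Section 4 (Theorem 1). The error never increases, and $k$, $l$ and the starting point are arbitrary.
- For **block average co-clustering**, we need no curvature bound (Theorem 2). Under I-divergence and the uniform measure, the number of moves is polynomial in $N$ alone.
- For **information-theoretic co-clustering** (Dhillon et al., 2003), the number of moves is polynomial in the reciprocal of the smallest marginal probability. Individual entries may be zero or arbitrarily small (Corollary 2).
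- With unrestricted marginals, the same problem is **PLS-hard** (Theorem 3).

### 1.3 Outline of the Paper and Notation

Section 2 defines the problem and lists four properties of the objective. Section 3 proves them for block averages, and Section 4 treats general bases. Section 5 gives the algorithm and the main theorems. Section 6 states the hardness result, which is proved in Appendix A. Related work is reviewed in Section 7, and Section 8 concludes.

Throughout, $m,n\ge2$. The letters $\rho$ and $\gamma$ denote partitions of the rows and of the columns, and $\iota$ is the partition into singletons. A $k\times l$ co-clustering has exactly $k$ and $l$ non-empty clusters. Norms are Euclidean, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

## 2. Preliminaries

### 2.1 Bregman Divergences

Let $\phi$ be a convex function of Legendre type on a real interval, and let
$$d(x,y)=\phi(x)-\phi(y)-(x-y)\phi'(y).$$
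If $y$ is an endpoint of the domain, put $d(y,y)=0$ and $d(x,y)=\infty$ for $x\ne y$. The function $d(\cdot,y)$ is non-decreasing as its argument moves away from $y$. For numbers $x_i$ with positive weights $w_i$ and weighted mean $\bar x$, direct expansion gives
$$\sum_iw_i\,d(x_i,y)=\sum_iw_i\,d(x_i,\bar x)+\Big(\sum_iw_i\Big)d(\bar x,y).\tag{1}$$
We call the first sum on the right the *information* of the weighted family.

The data are a matrix $\mathbf Z=[z_{uv}]$ with entries in the domain of $\phi$ and a probability measure $w$ on its positions. We assume $\omega=\min_{u,v}w_{uv}>0$. Note that $\omega\le1/4$.

### 2.2 Co-clustering Bases

Let $A_\rho\subseteq\mathbb R^m$ and $B_\gamma\subseteq\mathbb R^n$ be the spaces of vectors that are constant on clusters, and let $\mathbb 1$ denote a space of constant vectors. Each of the six bases of Banerjee et al. (2007) determines a space of matrices
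$$\mathcal V(\rho,\gamma)=\mathbb R^m\otimes X+A_\rho\otimes Y+\mathbb 1\otimes Y',$$
where $X\subseteq Y\subseteq Y'$ are as follows.

| Basis | Averages preserved | $X$ | $Y$ | $Y'$ |
|---|---|---|---|---|
| $\mathcal C_1$ | row clusters, column clusters | $0$ | $\mathbb 1$ | $B_\gamma$ |
| $\mathcal C_2$ | co-clusters | $0$ | $B_\gamma$ | $B_\gamma$ |
| $\mathcal C_3$ | co-clusters, rows | $\mathbb 1$ | $B_\gamma$ | $B_\gamma$ |
| $\mathcal C_4$ | co-clusters, columns | $0$ | $B_\gamma$ | $\mathbb R^n$ |
| $\mathcal C_5$ | co-clusters, rows, columns | $\mathbb 1$ | $B_\gamma$ | $\mathbb R^n$ |
| $\mathcal C_6$ | rows and columns of each co-cluster | $B_\gamma$ | $\mathbb R^n$ | $\mathbb R^n$ |

The MBI solution $\hat{\mathbf Z}$ is the minimizer of $\sum w_{uv}d(z_{uv},\hat z_{uv})$ subject to $[\phi'(\hat z_{uv})]\in\mathcal V(\rho,\gamma)$ (Banerjee et al., 2007, Theorem 4 and Corollary 2). For $\mathcal C_2$ it is the matrix of block means, a description that also covers boundary entries.

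Write $F(\rho,\gamma)$ for the error of $\hat{\mathbf Z}$. Refining either partition cannot increase $F$. We define the *row excess* and the *total excess* by
$$R(\rho,\gamma)=F(\rho,\gamma)-F(\iota,\gamma),\qquad G(\rho,\gamma)=F(\rho,\gamma)-F(\iota,\iota).$$

### 2.3 Stable Co-clusterings

**Definition 1** The *trial profile* of row $u$ in row cluster $g$ is the vector $y$ that minimizes $\sum_vw_{uv}d(z_{uv},y_v)$ subject to $\phi'(y)\in\phi'(\hat z_{u'})+X$. Here $\hat z_{u'}$ is any row of $\hat{\mathbf Z}$ with $u'\in g$. If $X=0$, the trial profile is $\hat z_{u'}$ itself.

Row $u$ *prefers* $g$ if its error under this profile is smaller than its error under $\hat z_u$. Columns are treated by transposition, which exchanges $\mathcal C_3$ and $\mathcal C_4$. A co-clustering is *stable* if no row or column prefers any cluster.

Stability implies the local optimality asserted in Theorem 6 of Banerjee et al. (2007). Indeed, the multipliers of $\hat{\mathbf Z}$ are optimal. Reassigning $u$ to $g$ with the multipliers fixed gives one of the profiles allowed in Definition 1, and the error is a sum over rows. The same applies to columns.

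Let $\rho^{u\to g}$ be obtained by moving $u$ to $g$. If $u$ prefers $g$, then substituting its trial profile shows that $F(\rho^{u\to g},\gamma)<F(\rho,\gamma)$. In particular, $u\notin g$ and $u$ is not a singleton, since otherwise $\rho^{u\to g}$ would equal $\rho$ or be coarser than it.

### 2.4 Four Properties of the Objective

Let $\rho^{g\cup g'}$ be obtained by merging clusters $g$ and $g'$. Let $\rho^{+x}$ be obtained by splitting off row $x$ as a singleton. If $x$ is already a singleton, we split off some other row instead, so that one cluster is added unless $\rho=\iota$.

Our analysis uses the following properties, with parameters $a,b,c,s\ge1$. Each is required for all partitions, and also for the transposed matrix.

**(P1) Merging.** If $u\in g$ prefers $g'$, then
$$F(\rho^{g\cup g'},\gamma)-F(\rho,\gamma)\le a\,[F(\rho,\gamma)-F(\rho^{u\to g'},\gamma)].$$

**(P2) Splitting.**
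$$\min_xF(\rho^{+x},\gamma)\le F(\rho,\gamma)-\frac{R(\rho,\gamma)}b,\qquad \min_{x,y}G(\rho^{+x},\gamma^{+y})\le\Big(1-\frac1{bN}\Big)G(\rho,\gamma).$$

**(P3) Coupling.** If $\gamma'$ is coarser than $\gamma$, then
$$F(\rho,\gamma')-F(\iota,\gamma)\le c\,[R(\rho,\gamma)+F(\iota,\gamma')-F(\iota,\gamma)].$$

**(P4) Few scales.** For each $\gamma$, the values of $R(\cdot,\gamma)$ meet at most $s$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$. The same holds for the values of $G(\cdot,\cdot)$.

## 3. Block Average Co-clustering: A Special Case

In this section the basis is $\mathcal C_2$, and entries may lie on the boundary of the domain.

### 3.1 A Growth Condition

**Definition 2** A *growth constant* is a number $K\ge1/\omega$ such that
$$d(x,y)\le K\,d\big(y+\omega(x-y),\,y\big)$$
for all $x,y$ in the convex hull of the entries, with $y$ interior to the domain.

By monotonicity, it follows that
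$$d(x,y)\le K\,d(x',y)\quad\text{whenever }x'=y+t(x-y)\text{ with }t\ge\omega.\tag{2}$$
The examples below use the formula
$$d(y+\omega(x-y),y)=\omega^2(x-y)^2\int_0^1(1-t)\,\phi''(y+t\omega(x-y))\,dt.$$
If $\phi''$ is non-increasing, this is at least $\omega^2d(x,y)$ for $x\ge y$, and at least $\omega^2(x-y)^2\phi''(y)/2$ for $x<y$.

**Example 1.A (I-Divergence)** Here $\phi''(y)=1/y$ and $d(x,y)\le(x-y)^2/y$. So $K=2/\omega^2$ works for every non-negative matrix.

**Example 2.A (Squared Euclidean Distance)** We may take $K=1/\omega^2$.

**Example 3.A (Itakura-Saito Distance)** Here $\phi''(y)=1/y^2$. For $x<y$,
$$d(x,y)=\sum_{j\ge2}\frac{(1-x/y)^j}j\le(1-x/y)^2\Big(\frac12+\ln\frac yx\Big).$$
So we may take $K=(1+2\ln(z_{\max}/z_{\min}))/\omega^2$.

As a substitute for a metric we use the Jensen gap
$$J(x,y)=\phi(x)+\phi(y)-2\phi\Big(\frac{x+y}2\Big)=\min_t\,[d(x,t)+d(y,t)].$$
By convexity, $J$ does not decrease when the interval between its arguments is enlarged.

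**Lemma 1** *The following hold in the convex hull of the entries.*

*(a) A family with extreme values $x,y$, weights at least $\omega$ and total weight $W$ has information between $\omega J(x,y)$ and $WJ(x,y)$.*

*(b) $J(x,y)\le K\max\{J(x,t),J(t,y)\}$.*

*(c) $J(x,y)\le K\max\{d(t,x),d(t,y)\}$.*

**Proof** For the lower bound in (a), keep only the two extreme terms. For the upper bound, use (1) to replace the mean by $(x+y)/2$. Each divergence is then at most $J(x,y)$.

For (b) and (c), assume $x\ne y$ and, by symmetry, $|t-x|\ge|t-y|$. Then $(t-x)/(y-x)\ge1/2$.

If $t$ lies beyond $y$, then (b) follows from monotonicity. Otherwise put $r=(x+t)/2$. Then $(t-r)/(y-r)\ge1/3\ge\omega$, so (2) gives
$$J(x,y)\le d(x,r)+d(y,r)\le K[d(x,r)+d(t,r)]=KJ(x,t).$$

In (c), the right side is infinite if $x$ is an endpoint of the domain. Otherwise $J(x,y)\le d(y,x)\le Kd(t,x)$ by (2). ∎

### 3.2 Verifying the Four Properties

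Let $w_{uh}$ and $y_{uh}$ be the weight and the mean of row $u$ over column cluster $h$. Let $\mu_{gh}$ be the block means, and put
$$D(u,g)=\sum_hw_{uh}\,d(y_{uh},\mu_{gh}).$$
By (1), a row $u\in g$ prefers $g'$ exactly when $D(u,g')<D(u,g)$. Also $R(\rho,\gamma)=\sum_uD(u,\rho(u))$, where $\rho(u)$ is the cluster of $u$.

**Lemma 2** *For $\mathcal C_2$, properties (P1)–(P4) hold with $a=c=2K^3$, $b=N$ and $s=O(N^4\log K)$.*

**Proof** *(P1).* Let $\delta=F(\rho,\gamma)-F(\rho^{u\to g'},\gamma)$. Moving $u$ with the means fixed gains $D(u,g)-D(u,g')$.

Now update the means of $g'$. If the enlarged block $(g',h)$ has weight $W_h$, its mean moves a fraction $w_{uh}/W_h\ge\omega$ of the way to $y_{uh}$. By (1) and (2), this update gains at least $w_{uh}d(y_{uh},\mu_{g'h})/K$. (If $\mu_{g'h}$ is an endpoint, this term is zero because $D(u,g')$ is finite.) Hence
$$\delta\ge D(u,g)-D(u,g')+D(u,g')/K\ge D(u,g)/K.$$
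By (1) and Lemma 1(a),(c), merging $g$ and $g'$ costs at most
$$\sum_hJ(\mu_{gh},\mu_{g'h})\le\frac K\omega\,[D(u,g)+D(u,g')]\le2K^3\delta.$$

*(P2).* Isolating row $x$ gains at least $D(x,\rho(x))$, and these $m$ numbers sum to $R$. Isolating row $x$ and column $y$ gains at least $w_{xy}d(z_{xy},\hat z_{xy})$, and these $mn$ numbers sum to $G$.

*(P4).* The quantity $R(\rho,\gamma)$ is the sum, over blocks $(g,h)$, of the information of $(y_{uh})_{u\in g}$. Lemma 1(a) therefore gives
$$\omega J^*\le R(\rho,\gamma)\le J^*,\qquad J^*=\max_{h,\ \rho(u)=\rho(u')}J(y_{uh},y_{u'h}).\tag{3}$$
For fixed $\gamma$, the number $J^*$ takes at most $m^2n$ values. Similarly, $G$ is within a factor $1/\omega$ of one of the $(mn)^2$ numbers $J(z_{uv},z_{u'v'})$.

*(P3).* Let $S$ be the bracket on the right of (P3). Take a cluster $H$ of $\gamma'$, a cluster $h\subseteq H$ of $\gamma$, and rows $u,u'$ in one cluster of $\rho$. By (3), $J(y_{uh},y_{u'h})\le S/\omega$.

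The difference $F(\iota,\gamma')-F(\iota,\gamma)$ is the sum, over $u$ and $H$, of the information of $(y_{uh})_{h\subseteq H}$. The mean of this family is $y_{uH}$. By Lemma 1(a) and monotonicity, $J(y_{uH},y_{uh})\le S/\omega$, and likewise for $u'$.

Two applications of Lemma 1(b) give $J(y_{uH},y_{u'H})\le K^2S/\omega$. Applying (3) to $\gamma'$, we get $R(\rho,\gamma')\le K^3S$. The left side of (P3) is thus at most $K^3S+S$. ∎

## 4. General Co-clustering Bases: Formulation and Analysis

For general bases the MBI solution need not have a closed form, so we argue geometrically in the space of natural parameters. In this section the entries are interior to the domain, and $\phi''$ is continuous and positive on the interior.

### 4.1 The Condition Number

Let $\psi$ be the Legendre conjugate of $\phi$. In terms of $\theta_{uv}=\phi'(\hat z_{uv})$, the error is
$$f(\theta)=\sum_uf_u(\theta_u),\qquad f_u(\theta_u)=\sum_vw_{uv}\,[\phi(z_{uv})+\psi(\theta_{uv})-z_{uv}\theta_{uv}].$$
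These functions are of Legendre type and attain their unconstrained minima. Hence all MBI solutions and trial profiles exist, are unique, and have interior entries.

**Definition 3** Let $\mathcal I$ be a compact interval in the interior of the domain that contains the entries of $\mathbf Z$ and of the finitely many MBI solutions and trial profiles, over all pairs of partitions. The *condition number* is
$$\kappa=\frac{\max w_{uv}}{\min w_{uv}}\cdot\frac{\max_{\mathcal I}\phi''}{\min_{\mathcal I}\phi''}.$$

**Example 1.B (I-Divergence)** Let $w$ be uniform and let the entries lie in $[1,r]$. By Table 1 of Banerjee et al. (2007), MBI solutions have entries in $[r^{-2},r^3]$. Trial profiles rescale these by ratios of averages, so $\kappa\le r^{O(1)}$.

**Example 2.B (Squared Euclidean Distance)** Here $\kappa$ is the ratio of the largest weight to the smallest. For the uniform measure, $\kappa=1$ for every matrix.

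Replace $\psi$ outside $\phi'(\mathcal I)$ by its second-order Taylor polynomial at the nearer endpoint. The MBI solutions and trial profiles still satisfy their first-order conditions, so they and their errors are unchanged. The function $f$ is now defined everywhere, and its Hessian is diagonal with entries in a range of ratio $\kappa$.

Multiplying $f$ by a constant does not affect (P1)–(P3) and at most doubles $s$. We may therefore assume
$$\|\theta'-\theta\|^2\le f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle\le\kappa\|\theta'-\theta\|^2,\tag{4}$$
and the same bounds hold for each $f_u$.

Let $\theta(\rho,\gamma)$ minimize $f$ on $\mathcal V(\rho,\gamma)$. The gradient at this point is orthogonal to $\mathcal V(\rho,\gamma)$. Consequently, if $\theta$ minimizes $f$ on a subspace $\mathcal V'$ and $\mathcal V\subseteq\mathcal V'$ is a smaller subspace, then
$$\operatorname{dist}^2(\theta,\mathcal V)\le\min_{\mathcal V}f-f(\theta)\le\kappa\operatorname{dist}^2(\theta,\mathcal V).\tag{5}$$

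### 4.2 Merging and Splitting

**Lemma 3** *For every basis, (P1) holds with $a=4\kappa^2N^2$.*

**Proof** Let $\theta=\theta(\rho,\gamma)$. Let $\eta\in\theta_{u'}+X$, with $u'\in g'$, be the trial profile of $u$ in natural parameters. Then $f_u(\eta)<f_u(\theta_u)$, and $\xi=\eta-\theta_u$ belongs to $Y$.

For $0\le t\le1$, replace row $u$ of $\theta$ by $\eta$, and then subtract $t\xi$ from every row of $g'\cup\{u\}$. The result lies in $\mathcal V(\rho^{u\to g'},\gamma)$. By strong convexity,
$$f_u(\eta-t\xi)\le f_u(\theta_u)-t(1-t)\|\xi\|^2.$$
Write $\mathbf 1_{g'}$ for the indicator vector of $g'$. Since $\nabla f(\theta)$ is orthogonal to $\mathbf 1_{g'}\otimes\xi$, the total error of the rows of $g'$ rises by at most $\kappa|g'|t^2\|\xi\|^2$. As $|g'|\le N-1$, the choice $t=1/(2\kappa N)$ gives
$$F(\rho,\gamma)-F(\rho^{u\to g'},\gamma)\ge(t-\kappa Nt^2)\|\xi\|^2=\frac{\|\xi\|^2}{4\kappa N}.$$

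In the matrix $\theta+\mathbf 1_g\otimes\xi$, all rows of $g\cup g'$ agree modulo $X$. This matrix therefore lies in $\mathcal V(\rho^{g\cup g'},\gamma)$. The first-order term vanishes again, so merging costs at most $\kappa N\|\xi\|^2$. ∎

**Lemma 4** *For every basis, (P2) holds with $b=\kappa N$.*

**Proof** Let $\theta=\theta(\rho,\gamma)$ and $\Gamma=\nabla f(\theta)$. For any subspace $U$, minimizing the two bounds in (4) gives
$$\frac{\|\Pi_U\Gamma\|^2}{4\kappa}\le f(\theta)-\min_{\theta+U}f\le\frac{\|\Pi_U\Gamma\|^2}4.\tag{6}$$

The space $\mathcal V(\iota,\gamma)$ is the orthogonal sum of the $m$ spaces $e_x\otimes Y$ and of $\mathbb 1\otimes(Y'\cap Y^\perp)$. The last summand is orthogonal to $\Gamma$. By the upper bound in (6), some $x$ has $\|\Pi_{e_x\otimes Y}\Gamma\|^2\ge4R/m$. Since $e_x\otimes Y\subseteq\mathcal V(\rho^{+x},\gamma)$, the lower bound in (6) shows that isolating $x$ gains at least $R/(\kappa m)$.

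For $\mathcal C_2,\dots,\mathcal C_6$, we have $e_x\otimes e_y\in\mathcal V(\rho^{+x},\gamma^{+y})$ and $G\le\|\Gamma\|^2/4$. So some pair $x,y$ gains at least $G/(\kappa mn)$.

For $\mathcal C_1$, we have $\mathcal V(\iota,\iota)=\mathbb R^m\otimes\mathbb 1+\mathbb 1\otimes\mathbb R^n$. As $\Gamma$ is orthogonal to the constant matrices,
$$4G\le\sum_x\|\Pi_{e_x\otimes\mathbb 1}\Gamma\|^2+\sum_y\|\Pi_{\mathbb 1\otimes e_y}\Gamma\|^2.$$
Some pair therefore gains at least $G/(\kappa(m+n))\ge G/(\kappa N^2)$. ∎

### 4.3 Coupling and Scales

**Lemma 5** *For $\mathcal C_1,\dots,\mathcal C_5$, (P3) holds with $c=\kappa$.*

**Proof** Choose orthonormal bases adapted to the chains $\mathbb 1\subseteq A_\rho\subseteq\mathbb R^m$ and $\mathbb 1\subseteq B_{\gamma'}\subseteq B_\gamma\subseteq\mathbb R^n$. In the product basis, all the spaces below are coordinate subspaces.

For $\mathcal C_2,\dots,\mathcal C_5$, the space $\mathcal V(\rho,\gamma)$ is $A_\rho\otimes B_\gamma$ plus a coordinate subspace that does not depend on the partitions. For $\mathcal C_1$, it is $A_\rho\otimes\mathbb 1+\mathbb 1\otimes B_\gamma$. In both cases, comparing coordinates gives
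$$\mathcal V(\rho,\gamma')=\mathcal V(\rho,\gamma)\cap\mathcal V(\iota,\gamma').$$
The squared distance to an intersection of two coordinate subspaces is at most the sum of the squared distances to the two subspaces. Apply this at $\theta(\iota,\gamma)$, and use (5) with $\mathcal V'=\mathcal V(\iota,\gamma)$. ∎

**Lemma 6** *Property (P4) holds with $s=O(N\log(\kappa N))$ for $\mathcal C_1,\dots,\mathcal C_5$, and with $s=O(N^4\log(\kappa N))$ for $\mathcal C_6$.*

**Proof** Fix $\gamma$, and project the rows of $\theta(\iota,\gamma)$ onto $Y\cap X^\perp$ to obtain $m$ points. The squared distance from $\theta(\iota,\gamma)$ to $\mathcal V(\rho,\gamma)$ is the within-cluster sum of squares of these points under $\rho$. It lies in $[D^2/2,\,mD^2]$, where $D$ is the largest distance within a cluster.

Fix a minimum spanning tree of the points. Every pairwise distance lies in $[e,me]$, where $e$ is the length of the longest edge on the tree path between the two points. By (5), each positive value of $R(\cdot,\gamma)$ therefore lies in one of $m-1$ intervals $[e^2/2,\,\kappa m^3e^2]$.

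For $\mathcal C_1,\dots,\mathcal C_5$, monotonicity and Lemma 5 give
$$M\le G(\rho,\gamma)\le2\kappa M,\qquad M=\max\{G(\rho,\iota),G(\iota,\gamma)\}.$$
Since $G(\rho,\iota)=R(\rho,\iota)$, the claim for $G$ follows from the previous paragraph and its transpose.

For $\mathcal C_6$, the space $\mathcal V(\rho,\gamma)$ consists of the matrices that are additive (a row term plus a column term) on each block. Put $\theta=\theta(\iota,\iota)$, and let $D$ now be the largest value of
$$|\theta_{uv}-\theta_{u'v}-\theta_{uv'}+\theta_{u'v'}|$$
within a block. These contrasts vanish on $\mathcal V(\rho,\gamma)$, so $\operatorname{dist}^2(\theta,\mathcal V(\rho,\gamma))\ge D^2/4$. The additive fit that matches one row and one column of each block shows that this squared distance is at most $mnD^2$. There are at most $N^4$ possible values of $D$, and (5) completes the proof. ∎

## 5. A Meta Algorithm

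### 5.1 Updating Row and Column Clusters

Suppose that $u\in g$ prefers $g'$, and let $\rho^-=\rho^{g\cup g'}$. A *row move* replaces $\rho$ by the partition with the smallest error among
$$\rho^{u\to g'},\qquad(\rho^-)^{+x}\quad(x=1,\dots,m).$$
All these candidates have the same number of clusters as $\rho$. We call $\rho^-$ the *merged partition* of the move, whichever candidate is selected. Column moves are defined in the same way.

The idea of answering a small single-point gain with a merge and a split is due to Mosenzon and Vakilian (2024). Put $q=(a+1)b$.

**Lemma 7** *Assume (P1) and (P2). A row move lowers $F$ by some $\delta>0$, and*
$$F(\rho^-,\gamma)\le F(\rho,\gamma)+a\delta,\qquad R(\rho,\gamma)\le R(\rho^-,\gamma)\le q\delta.$$

**Proof** The first candidate gains a positive amount, which is at most $\delta$. So (P1) gives the first inequality. By (P2),
$$F(\rho,\gamma)-\delta\le F(\rho^-,\gamma)-\frac{R(\rho^-,\gamma)}b\le F(\rho,\gamma)+a\delta-\frac{R(\rho^-,\gamma)}b.$$
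Thus $R(\rho^-,\gamma)\le q\delta$. Finally, $\rho$ refines $\rho^-$. ∎

### 5.2 The Algorithm

Lemma 7 gives progress relative to the row excess only. As in Section 1.1, this can be negligible compared with the total excess, and a column move can increase it again. Step E below addresses this difficulty. It combines two merged partitions that were found at different times and may both have been rejected.

> **Algorithm 1** Bregman co-clustering with joint splits
>
> **Input:** $\mathbf Z$, $w$, $\phi$, a basis, and any $k\times l$ co-clustering.
>
> **repeat**
>
> **Step A** (optional). Pass to any $k\times l$ co-clustering with no larger error. For example, run an iteration of alternate minimization and refill empty clusters by splitting.
>
> **Step B.** Make column moves until no column prefers another cluster.
>
> **Step C.** If no row prefers another cluster, **return**. Otherwise make row moves until none does. Let $\rho^-$ be the merged partition of the first of these moves.
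>
> **Step D.** If no column prefers another cluster, **return**. Otherwise make one column move, with merged partition $\gamma^-$.
>
> **Step E.** Keep the best of the current co-clustering and the $mn$ co-clusterings $((\rho^-)^{+x},(\gamma^-)^{+y})$.

**Lemma 8** *Assume (P1)–(P3). Consider a round that reaches Step E, and let $G_0$ be the total excess after its Step B. Then Steps C–E lower $F$ by at least $G_0/(4bcqN)$.*

**Proof** Let $\Delta$ be this decrease. Let $(\rho_0,\gamma_0)$ and $(\rho_1,\gamma_0)$ be the co-clusterings after Steps B and C. Every move in Steps C and D gains at most $\Delta$.

Lemma 7, applied to the first row move, gives
$$R(\rho_1,\gamma_0)\le R(\rho_0,\gamma_0)\le R(\rho^-,\gamma_0)\le q\Delta.$$
Applied to the column move, it gives
$$F(\iota,\gamma^-)\le F(\rho_1,\gamma^-)\le F(\rho_1,\gamma_0)+a\Delta\le F(\iota,\gamma_0)+2q\Delta.$$
Since $\gamma^-$ is coarser than $\gamma_0$, property (P3) now bounds the cost of making both merges at once:
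$$F(\rho^-,\gamma^-)\le F(\iota,\gamma_0)+3cq\Delta\le F(\rho_0,\gamma_0)+3cq\Delta.$$
By the second part of (P2), the outcome of Step E satisfies
$$G_0-\Delta\le\Big(1-\frac1{bN}\Big)(G_0+3cq\Delta).$$
Hence $G_0/(bN)\le(3cq+1)\Delta\le4cq\Delta$. ∎

**Lemma 9** *Under (P1)–(P4), Algorithm 1 returns a stable $k\times l$ co-clustering after $O(s^2bcq^2N)$ moves, and never increases $F$.*

**Proof** No step increases $F$ or changes the numbers of clusters. At either return statement, neither a row nor a column prefers another cluster.

Consider a sequence of positive numbers in which each term is at most $1-1/Q$ times the previous one. An interval $[2^j,2^{j+1})$ contains at most $\lceil Q\rceil$ of its terms. By Lemma 7 and (P4), each execution of Step B or C therefore makes at most $s\lceil q\rceil$ moves. By Lemma 8 and (P4), at most $s\lceil4bcqN\rceil$ rounds reach Step E. ∎

### 5.3 Convergence Guarantees

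Apart from the optional step, Algorithm 1 computes $O(N^2)$ MBI solutions and trial profiles per move. A trial profile requires at most $N$ one-dimensional convex minimizations. As in Banerjee et al. (2007), these subproblems and the comparisons of their errors are treated as exact operations.

**Theorem 1** *Under the assumptions of Section 4, for each of the six bases and from any initial $k\times l$ co-clustering, Algorithm 1 returns a stable $k\times l$ co-clustering of no larger error after*
$$O\big(\kappa^8N^{10}\log^2(\kappa N)\big)$$
*moves.*

**Proof** For $\mathcal C_1,\dots,\mathcal C_5$, substitute Lemmas 3–6 into Lemma 9, noting that $q=O(\kappa^3N^3)$.

For $\mathcal C_6$, we have $F(\iota,\gamma)=F(\rho,\iota)=0$, so the row excess and the column excess both equal $G$. By Lemma 7, every move removes at least a $1/q$ fraction of $G$. By Lemma 6, the whole run has at most $s\lceil q\rceil=O(\kappa^3N^7\log(\kappa N))$ moves. Every round except the last contains a move, so the algorithm terminates. ∎

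**Theorem 2** *For $\mathcal C_2$ and any divergence with growth constant $K$, the same conclusion holds with $O(K^9N^{12}\log^2K)$ moves. Entries on the boundary of the domain are allowed.*

**Proof** Combine Lemmas 2 and 9. ∎

**Corollary 1** *Let $w$ be uniform.*

*(a) For squared Euclidean distance and every basis, a stable co-clustering can be found in strongly polynomial time.*

*(b) For $\mathcal C_2$, the number of moves is polynomial in $N$ under I-divergence. It is polynomial in $N$ and $\log(z_{\max}/z_{\min})$ under Itakura-Saito distance.*

**Proof** In (a) we have $\kappa=1$. All reconstructions and trial profiles are signed sums of averages of input entries (Banerjee et al., 2007, Table 2). They take polynomially many arithmetic operations to compute and have polynomial bit length. Part (b) follows from Examples 1.A and 3.A with $\omega=1/(mn)$. ∎

Theorem 2 also covers information-theoretic co-clustering, which is the case of I-divergence with basis $\mathcal C_5$.

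**Corollary 2** *Let $\mathbf Z=[p(u,v)]$ be a joint distribution whose row and column marginals are all at least $\beta>0$. For I-divergence, the uniform measure and any of $\mathcal C_3,\mathcal C_4,\mathcal C_5$, Algorithm 1 makes at most $(1/\beta)^{O(1)}$ moves.*

**Proof** Put $\pi_u=p(u)$ if the basis preserves row averages, and $\pi_u=1/m$ otherwise. Define $\pi'_v$ in the same way for columns. By Table 1 of Banerjee et al. (2007), the MBI solution on block $(g,h)$ is $\pi_u\pi'_v\mu_{gh}$, where
$$\mu_{gh}=\frac{p(g,h)}{\pi(g)\pi'(h)}.$$
These $\mu_{gh}$ are the block means of the matrix $[p(u,v)/(\pi_u\pi'_v)]$ under the measure $\pi\otimes\pi'$. I-divergence is homogeneous of degree one, so $F$ is a constant multiple of the $\mathcal C_2$ objective of this rescaled instance.

The trial profiles also correspond. This is immediate if $X=0$. If $X=\mathbb 1$, the trial profile of $u$ in $g$ is the multiple of $\hat z_{u'}$ with sum $p(u)$, and its entries are $\pi_u\pi'_v\mu_{gh}$. Now apply Theorem 2 and Example 1.A with $\omega\ge\beta^2$ and $N\le1/\beta$. ∎

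## 6. Limits of Polynomial Convergence

It is natural to ask whether $\kappa$ in Theorem 1, or $1/\beta$ in Corollary 2, could be replaced by its logarithm. The class PLS (Johnson et al., 1988) consists of the local search problems whose individual steps take polynomial time. We call a search problem PLS-hard if every PLS problem reduces to it in polynomial time, with solutions mapping back to local optima.

**Theorem 3** *For I-divergence, the uniform measure and basis $\mathcal C_5$, it is PLS-hard to find a stable $k\times l$ co-clustering of a positive rational matrix, where $k$ and $l$ are part of the input.*

The proof is in Appendix A. In this setting, stability is the fixed-point condition of the algorithm of Dhillon et al. (2003). By Example 1.B, $\log\kappa$ is polynomial in the input length, and so is $\log(1/\beta)$. An algorithm with running time polynomial in the input length and these logarithms would therefore solve every PLS problem in polynomial time.

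By Corollary 1, changing either the divergence to squared distance or the basis to $\mathcal C_2$ restores a bound on the number of moves that depends on $N$ alone.

## 7. Related Work

The framework, the six bases and the finite convergence theorem are due to Banerjee et al. (2007). They extend the algorithms of Dhillon et al. (2003) and Cho et al. (2004). We know of no earlier polynomial worst-case bound for reaching an exact local optimum of these two-sided problems.

Much more is known about kmeans. Vattani (2011) proved an exponential lower bound on its number of iterations, and Roughgarden and Wang (2016) showed that it can implicitly solve PSPACE-complete problems. Arthur et al. (2011) proved a polynomial bound for randomly perturbed inputs. Manthey et al. (2024) proved PLS-hardness for the stronger Hartigan-Wong notion of optimality, in which the means are recomputed before a move is judged. Our results concern the notion used by Banerjee et al.

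The closest technique is that of Mosenzon and Vakilian (2024), who find approximately individually stable clusterings of a metric space in polynomial time. They observe that a small gain from moving a point certifies a cheap merge, which a split then repays. Lemma 7 adapts that argument, and we claim no novelty for the one-sided idea. Merge and split heuristics for kmeans also appear in Nielsen and Nock (2014). Our contributions are the control of the alternation between the two sides (Step E and Lemma 8), the analysis for general divergences and bases, and Theorem 3.

Puolamäki et al. (2008), Jegelka et al. (2009) and Anagnostopoulos et al. (2012) approximate the global optimum by clustering rows and columns separately. The case $\gamma=\iota$ of (P3) is the kind of inequality on which their proofs rest. Their algorithms do not guarantee local optimality. Running Algorithm 1 from their output adds this guarantee and keeps the approximation ratio.

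## 8. Discussion

We have strengthened finite convergence to polynomial convergence for all six bases of Bregman co-clustering, subject to a conditioning parameter. Unless every PLS problem is solvable in polynomial time, such a parameter cannot be avoided in general.

The guarantee is for alternate minimization augmented by merges and splits; it is false for the original iteration. The exponents are large, and we have not tried to optimize them. We also require positive weights, so matrices with missing values are not covered. That case and the extension to tensors are left open.

## Appendix A. Hardness of Information-Theoretic Co-clustering

**Proof of Theorem 3** Notation in this appendix is local.

We use the PLS-completeness of $(2,3,6)\text{-MCA}_{2\text{-par}}$ (Dumrauf and Monien, 2013). In this problem, variables take at most six values and are divided into two classes. Each constraint assigns a non-negative integer to the values of at most one variable from each class, and each variable occurs in at most three constraints. The task is to find an assignment whose total value cannot be increased by changing one variable.

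By padding, assume that each class has $\nu$ variables with six values each. Put $T=6\nu$, and number the (variable, value) pairs of each class from 1 to $T$. We call these pairs *labels*. The total value can be written as $\sum_{i,j}C_{s_it_j}$, where $s_i$ and $t_j$ are the chosen labels and $C$ is an integer matrix with entries in $[0,B]$, $B\ge1$.

*The matrix.* The rows are *keys* $0,\dots,T$, together with the $T$ labels and the $\nu$ variables of the first class. The columns are defined in the same way from the second class. We write $c_t$ for key column $t$. Keys and labels are called *anchors*, and $k=l=2T+1$ is the number of anchors on each side. Put
$$\eta=\frac1{2\nu B^2},\quad\sigma=\varepsilon^{4T^2},\quad\lambda=\sigma\varepsilon,\quad\alpha_s=\sigma\varepsilon^{s+1},\quad\tau=\alpha_T^3.$$
Here $\varepsilon=2^{-M}$, where $M$ is a sufficiently large polynomial in $T$ and $\log B$. The notation $O(\cdot)$ below hides factors polynomial in $T$ only.

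The entries $p(u,v)$ are given in the table. The rules for mixed pairs also apply in the transposed positions.

| Pair | Entry |
|---|---|
| key $s$, key $t$ | $\varepsilon^{(s+t)^2}$ |
| label $s$, key $t$ | $\alpha_s$ if $t=0$; $\alpha_s\sigma$ if $t=s$; otherwise $\alpha_s\sigma\varepsilon$ |
| variable $i$, key $t$ | $\tau$ if $t=0$; $2\tau\sigma$ if $t$ is a label of $i$; otherwise $\tau\sigma$ |
| row label $s$, column label $t$ | $\alpha_s\alpha_t(1+\eta C_{st})$ |
| variable, label $t$ | $\tau\alpha_t$ |
| variable, variable | $\tau\lambda$ |

All entries are at least $\varepsilon^{O(1)}$ and have polynomial bit length. Normalizing their sum to one does not affect stability.

Order the anchor rows by listing the keys and then the labels. Each has $O(\varepsilon)$ times the mass of its predecessor, and the variable rows have $O(\varepsilon)$ times the mass of the last anchor. Label and variable rows have only an $O(\sigma)$ fraction of their mass outside $c_0$.

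By the formula for trial profiles in the proof of Corollary 2, a row $x$ ranks the row clusters $g$ by
$$KL(x\|g)=\sum_hp(h|x)\ln\frac{p(h|x)}{p(h|g)}=\sum_hd\big(p(h|x),p(h|g)\big),$$
where $h$ runs over the column clusters.

Fix a stable co-clustering. If two anchor rows share a cluster, then some cluster $g^\circ$ contains only variable rows. We show in two steps that this is impossible. Let $H$ be the cluster of $c_0$, and for a row or row cluster $x$ put $e(x)=1-p(H|x)$.

*Step 1: no key shares a cluster with another anchor.* Suppose that the first anchor $x'$ of a cluster $g$ is key $s$, and that $x$ is another anchor of $g$.

There are $l+\nu$ columns, so $|H|\le\nu+1<T+1$. Let $t\ge1$ be the least index with $c_t\notin H$. Then
$$e(x')=(1+O(\varepsilon))\,\varepsilon^{2st+t^2}.$$
The analogous formula for later keys, together with $\sigma\le\varepsilon^{3T^2+1}$, shows that $e(x)$ and $e(g^\circ)$ are $O(\varepsilon\,e(x'))$. Also $e(g)\ge e(x')/2$, since $x'$ carries at least half the mass of $g$. By the log-sum inequality,
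$$KL(x\|g)\ge d(e(x),e(g))\ge e(x')/4.$$
On the other hand,
$$KL(x\|g^\circ)\le\ln\frac1{1-e(g^\circ)}+e(x)\,O(\ln(1/\varepsilon))=O(\varepsilon\ln(1/\varepsilon))\,e(x').$$
So $x$ prefers $g^\circ$, a contradiction. The same argument applies to the columns.

*Step 2: no two labels share a cluster.* Suppose that the first anchor of $g$ is label $s'$, and that $g$ also contains the row $x$ of a label $s>s'$.

Let $h$ be the cluster of $c_s$. By Step 1, its other members are variable columns. Thus $p(h|x)\ge\sigma/2$. Label $s'$ puts an $O(\varepsilon\sigma)$ fraction of its mass on $h$. The other rows of $g$ carry an $O(\varepsilon)$ fraction of the mass of $g$, and each puts an $O(\sigma)$ fraction of its own mass on $h$. Hence $p(h|g)=O(\varepsilon\sigma)$, and
$$KL(x\|g)\ge d\big(p(h|x),p(h|g)\big)\ge\frac\sigma4\ln\frac1\varepsilon.$$

Now consider the terms $p(h'|x)\ln(p(h'|x)/p(h'|g^\circ))$ of $KL(x\|g^\circ)$.

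- The term for $H$ is $O(\sigma)$, because $e(g^\circ)=O(\sigma)$.
- For the cluster $h'$ of any other key, $p(h'|x)\le2\sigma$ and $p(h'|g^\circ)\ge\sigma/2$. Its term is at most $2\sigma\ln4$.
- The remaining clusters receive an $O(\alpha_1)$ fraction of the mass of $x$, and contribute at most $O(\alpha_1\ln(1/\varepsilon))$.

So $KL(x\|g^\circ)=O(\sigma)$, and $x$ prefers $g^\circ$ once $M$ is large enough. This is again a contradiction, and the same argument applies to the columns. Every cluster therefore contains exactly one anchor.

*Step 3: the variables encode an assignment.* Let $y(v)$ be the anchor in the cluster of column $v$. Entries between anchors are at least $\alpha_T^2$, and all other entries are at most $\tau=\alpha_T^3$. So if $g$ and $h$ have anchors $x$ and $y$, then $\ln p(h|g)=\ln p(y|x)+O(\alpha_T)$. A variable row $i$ therefore ranks the cluster of anchor $x$ by the cost
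$$\sum_v\frac{p(i,v)}\tau\,\ln\frac1{p(y(v)\,|\,x)}+O(\alpha_T).$$

If $x$ is a key, the term $v=c_0$ makes this cost at least $\varepsilon^{2T+1}/4\ge\sigma/(4\varepsilon)$.

If $x$ is label $s$, its mass is $\alpha_s(1+\sigma+(T-1)\sigma\varepsilon+O(\alpha_1))$, and the cost equals
$$Q_i-\frac{p(i,c_s)}\tau\ln\frac1\varepsilon+\lambda\sum_j\ln\frac{\alpha_s}{p(x,y(j))}+O\Big(\alpha_1\ln\frac1\varepsilon\Big).\tag{7}$$
Here $j$ runs over the variable columns, and $Q_i=O(\sigma\ln(1/\varepsilon))$ does not depend on $s$. The last two terms of (7) are $O(\varepsilon\sigma\ln(1/\varepsilon))$.

Consequently every label is cheaper than every key. Moreover, the labels of $i$ are cheaper than all other labels by $(1-O(\varepsilon))\,\sigma\ln(1/\varepsilon)$. By stability, each variable row $i$ is clustered with one of its own labels $s_i$. Likewise each variable column $j$ is clustered with one of its own labels $t_j$.

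*Step 4: the assignment is locally optimal.* For the labels $s$ of $i$, the cost (7) is now a constant plus
$$-\lambda\sum_j\ln(1+\eta C_{st_j})+O(\lambda\varepsilon\ln(1/\varepsilon)).$$
Furthermore,
$$0\le\eta\sum_jC_{st_j}-\sum_j\ln(1+\eta C_{st_j})\le\frac{\nu\eta^2B^2}2=\frac\eta4.$$
Suppose that changing $s_i$ increases the total value. The increase is at least 1, so the change lowers (7) by at least $\lambda(3\eta/4-O(\varepsilon\ln(1/\varepsilon)))>0$. This contradicts stability. The same holds for the columns, so $(s_i),(t_j)$ is a local optimum of the given instance. ∎
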